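\documentclass[a4paper,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newenvironment{prf}{\par\textit{Proof:}}{\hfill $\blacksquare$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\AD}{\overline{\Delta}}
\allowdisplaybreaks

\begin{document}

\title{Age of Information: Parallel Sensors With Correlated Poisson Sampling and General Service Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the age of information (AoI) at a monitor that receives updates on one process from sensors with independent, non-preemptive channels and no waiting room. Sampling is Poisson, and one event may trigger several sensors at once. For two sensors with arbitrary finite-mean service times, we derive the exact distribution and average of the AoI. This extends the known result for two independent M/M/1/1 queues and gives a closed form for all rates when service is exponential. We prove that, at fixed sampling rates $\lambda_1,\lambda_2$, the AoI increases stochastically with the rate $\gamma$ of shared triggers, whatever the two service distributions. Its average grows by a factor of at most $(\lambda_1+\lambda_2)/(\lambda_1+\lambda_2-\gamma)\le2$, and this bound is sharp. For any number of sensors, we obtain the exact average when service is exponential or when triggers are shared only within disjoint pairs. For service times with decreasing failure rate, we identify the best and the worst correlation patterns.
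\end{abstract}

\begin{IEEEkeywords}
Age of information, parallel queues, correlated arrivals, stochastic ordering.
\end{IEEEkeywords}

\section{Introduction}
A monitor that acts on remote measurements needs them to be recent. The age of information (AoI) measures this by $\Delta(t)=t-u(t)$, where $u(t)$ is the time stamp of the freshest update delivered by time $t$ \cite{kaul}. For one sensor that discards samples while it is transmitting, the average AoI was found in \cite{costa} for exponential service and in \cite{najm} for general service.

Many later works reduce the AoI through parallel transmission. Preemptive servers were studied in \cite{yates,javani}. Yang \emph{et al.} \cite{yang} considered two independent non-preemptive M/M/1/1 queues. Their main theorem gives the average AoI through the linear equations of a nine-state stochastic hybrid system, which they solve in closed form for equal service rates. Under zero-wait sampling, two sensors with exponential or deterministic service were treated in \cite{dual}, and the AoI distribution for two exponential servers was found in \cite{akar}. Chen \emph{et al.} \cite{chen} obtained the average AoI for any number of zero-wait exponential sensors, and named general arrival and service rates as future work.

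For independent sensors there is a shortcut, used by Bhati \emph{et al.} \cite{bhati}: the age is the minimum of the individual ages, so its tail is the product of their tails. However, sensors that watch the same process may be triggered by the same events, and a sample may be copied to several channels. The product formula then fails. The closest AoI study of this effect that we know is by Rossi \emph{et al.} \cite{rossi}. They consider duplication to two first-come-first-served M/M/1 queues, using the stationary law of the joint queue lengths. Outside the AoI literature, Xu \cite{xu} and Li and Xu \cite{lixu} compared parallel queues with correlated arrivals through dependence orders, and two-component repairable systems with common shocks were analyzed in \cite{dimitrov}.

This paper removes the assumptions of independent sampling and exponential service from the main theorem of \cite{yang}. We retain Poisson sampling and independent channels, and we require finite mean service times. The results are as follows.
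\begin{itemize}
\item For two sensors, Theorem~\ref{t1} gives the distribution and the average of the AoI for arbitrary service distributions and any rate of shared triggers. Corollary~\ref{c1} is the closed form for exponential service.
\item For two sensors with fixed sampling rates, Theorem~\ref{t2} shows that shared triggers increase the AoI stochastically, and gives a sharp bound on the increase of its average.
\item For $N$ sensors, Theorem~\ref{t3} gives the average AoI when service is exponential or when triggers are shared only within disjoint pairs. This includes independent sensors with general rates. Theorem~\ref{t4} orders correlation patterns when the service times have decreasing failure rate.
\end{itemize}

The main difficulty in Theorem~\ref{t2} is that a blocking queue is not monotone in its arrivals. With unit service times, a trigger at time $-0.5$ leaves a sensor busy at time $0$, but an additional trigger at time $-1.2$ leaves it idle. The usual monotone comparison arguments therefore do not apply. We instead express the covariance of the two queues through intersection probabilities of their shifted idle periods.

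Section II presents the model and Section III the analysis. Section IV evaluates some examples, and Section V concludes.

\section{System Model}
The sensors $i\in I=\{1,\dots,N\}$ observe one process. We use the common-shock construction of Marshall and Olkin \cite{mo}. Each nonempty $T\subseteq I$ has its own independent Poisson process of rate $\nu_T\ge0$. At each of its points, called a \emph{trigger}, every sensor in $T$ takes a sample. Sensor $i$ therefore samples at rate $\lambda_i=\sum_{T\ni i}\nu_T$, which we assume positive.

A sensor admits its sample if it is idle and discards it otherwise. The service times of sensor $i$ are copies of a random variable $S_i>0$ with tail $\bar F_i$ and finite mean $1/\mu_i$. All service times are independent of each other and of the triggers. The monitor keeps the freshest update it has received. The model of \cite{yang} is the case of $N=2$, $\nu_{\{1,2\}}=0$ and exponential $S_i$.

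Let $R_i(t)$ be the remaining service time of sensor $i$, equal to $0$ when it is idle. Each sensor alone is an M/G/1/1 queue, alternating between exponential idle periods and services. By renewal theory \cite[Ch.~VI]{asmussen}, the law of $R_i(t)$ converges in total variation, from any initial state, to the law given by
\begin{equation}\label{marg}
\PP(R_i=0)=\pi_i:=\frac{\mu_i}{\lambda_i+\mu_i},\qquad
\PP(R_i>r)=\lambda_i\pi_i\int_r^\infty\bar F_i(y)\,dy\quad(r\ge0).
\end{equation}

Choose $r$ with $\sum_i\PP(R_i>r)<1/2$. From any initial state and for all large $t$, all sensors are idle at time $t+r$ with probability at least $\frac12\exp(-r\sum_T\nu_T)$. The all-idle state is thus reached almost surely and has a finite mean return time. Its holding time is exponential, so the regenerative process $(R_i(t))_{i\in I}$ converges in total variation and has an ergodic stationary version.

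We work with this version and write $R_i=R_i(0)$ and $\Delta=\Delta(0)$. By ergodicity, the time-average AoI is $\AD=\E[\Delta]\in(0,\infty]$.

Below, $A_i$ is exponential with rate $\lambda_i$. Inside probabilities and expectations, the $A_i$ and $S_i$ are mutually independent and independent of $(R_i)_{i\in I}$. We put
\begin{equation}
Y_i=A_i+S_i,\qquad G_i(x)=\PP(R_i+Y_i>x),\qquad z^\pm=\max(\pm z,0).
\end{equation}

\section{Age Distribution and Average of the Status Update System}
We first establish three lemmas. We then solve the two-sensor system, study the effect of shared triggers, and turn to $N$ sensors.

\subsection{Remaining Service Times and AoI}
Looking forward in time avoids tracking the order of deliveries.

\begin{lemma}\label{l1}
Let $W_i$ be the first trigger of sensor $i$ after time $R_i$, and let the $S_i$ be independent of $(W_i)_{i\in I}$. Then $\Delta$ has the law of $\min_i(W_i+S_i)$. In particular, the AoI due to sensor $i$ alone has tail $G_i$.
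\end{lemma}
\begin{prf}
We have $\Delta(x)>x$ exactly when no update generated in $[0,x]$ is delivered by time $x$. The first update that sensor $i$ admits after time $0$ is generated at $W_i$ and delivered at $W_i+S_i$. By stationarity, $\PP(\Delta>x)=\PP(\Delta(x)>x)$. Finally, the triggers after time $0$ are independent of $(R_i)_{i\in I}$, so $W_i$ has the law of $R_i+A_i$.
\end{prf}

It follows from \eqref{marg} that $\AD$ is finite if some $S_i$ has a finite second moment.

Until Section III-D, let $N=2$. We fix $\lambda_1,\lambda_2$ and the service distributions, and write
\[
\lambda=\lambda_1+\lambda_2,\qquad \gamma=\nu_{\{1,2\}}\in[0,\min(\lambda_1,\lambda_2)].
\]
The symbols $\PP_\gamma$, $\E_\gamma$ and $\AD(\gamma)$ refer to the system with shared rate $\gamma$. Under $\PP_0$, the variables $R_1$ and $R_2$ are independent.

Let $p_i(t)$ be the probability that sensor $i$ is idle at time $t$ given that it is idle at time $0$, and put $p_i(t)=0$ for $t<0$. Summing over the number of completed services shows that $p_i$ has Laplace transform $1/\psi_i(s)$, where $\psi_i(s)=s+\lambda_i(1-\E[e^{-sS_i}])$. For $u,v\ge0$, define $d_{i,u}(t)=p_i(t)-p_i(t-u)$ and
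\begin{equation}\label{C}
C(u,v)=\int_0^\infty d_{1,u}(t)\,d_{2,v}(t)\,dt
=\frac1{2\pi}\int_{-\infty}^{\infty}\frac{(1-e^{-\mathrm j\omega u})(1-e^{\mathrm j\omega v})}{\psi_1(\mathrm j\omega)\,\psi_2(-\mathrm j\omega)}\,d\omega .
\end{equation}
The next lemma shows that $d_{i,u}\in L^2$, so the first integral exists and the second equality is Plancherel's identity. Put
\begin{equation}\label{Gam}
\Gamma(r_1,r_2)=\E\big[C\big((S_1-r_1)^+,(S_2-r_2)^+\big)\big]\qquad(r_1,r_2\ge0),
\end{equation}
and $\Gamma(r_1,r_2)=0$ if either argument is negative. Neither $C$ nor $\Gamma$ depends on $\gamma$.

The following covariance identity uses the standard martingale method. Related identities for Poisson processes are surveyed in \cite{last}.

\begin{lemma}\label{l2}
There are finite constants $k_i$ such that $\|d_{i,u}\|_2^2\le u+k_iu^2$ for all $u\ge0$. Moreover, with $\pi_{00}=\PP_\gamma(R_1=R_2=0)$, for all real $r_1,r_2$,
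\begin{equation}\label{cov}
\PP_\gamma(R_1>r_1,R_2>r_2)=\PP(R_1>r_1)\,\PP(R_2>r_2)+\gamma\pi_{00}\,\Gamma(r_1,r_2).
\end{equation}
\end{lemma}
\begin{prf}
The identity is trivial if some $r_i<0$, so let $r_1,r_2\ge0$. Define
\[
g_i(t,y)=\PP(R_i(t)>r_i\mid R_i(0)=y),\qquad h_i(t)=\E[g_i(t,S_i)]-g_i(t,0),\qquad U_i=(S_i-r_i)^+ .
\]
An initially idle sensor admits updates at mean rate $\lambda_ip_i(s)$ at time $s$. Decomposing by the admission time of the update in service gives
\[
g_i(t,0)=\lambda_i\int_0^tp_i(s)\bar F_i(t-s+r_i)\,ds=\lambda_i\,\E\int_{t-U_i}^tp_i(s)\,ds ,
\]
which is Lipschitz in $t$. Decomposing by the first trigger instead gives
\[
g_i(t,0)=\int_0^t\lambda_ie^{-\lambda_i(t-s)}\,\E[g_i(s,S_i)]\,ds .
\]
Differentiating both expressions, we obtain for almost every $t$
\begin{equation}\label{h}
h_i(t)=\lambda_i^{-1}\,\partial_tg_i(t,0)=\E[d_{i,U_i}(t)].
\end{equation}

Fix $t$ and set $M_i(s)=g_i(t-s,R_i(s))$ for $0\le s\le t$ in the stationary system. This is the conditional probability of $\{R_i(t)>r_i\}$ given the history of both sensors up to time $s$, so it is a bounded martingale. It is constant during services, Lipschitz during idle periods, and continuous at service completions. At an admission at time $s$ with service time $S_i$, it jumps by $g_i(t-s,S_i)-g_i(t-s,0)$. This jump has mean $h_i(t-s)$.

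Both martingales have finite variation, so their quadratic covariation is the sum of the products of their simultaneous jumps. Such jumps occur only when a shared trigger finds both sensors idle. This happens at mean rate $\gamma\pi_{00}$, and the two jumps are then independent. The compensation formula for Poisson processes yields
\begin{equation}\label{mart}
\E_\gamma[M_1(t)M_2(t)]-\E_\gamma[M_1(0)M_2(0)]=\gamma\pi_{00}\int_0^th_1(s)h_2(s)\,ds .
\end{equation}

The same calculation for $M_i^2$, with Jensen's inequality, gives $\lambda_i\pi_i\int_0^th_i^2\le1$. Hence $h_i\in L^2$. For $r_i=0$ we have $g_i(t,0)=1-p_i(t)$, so $p_i$ is Lipschitz on $[0,\infty)$, and \eqref{h} shows that $k_i:=\int_0^\infty p_i'(t)^2dt$ is finite. Now $|d_{i,u}|\le1$ on $[0,u)$, while $d_{i,u}(t)=\int_0^up_i'(t-y)\,dy$ for $t\ge u$. Minkowski's inequality gives the stated norm bound.

In particular, $\E\|d_{i,U_i}\|_2<\infty$. By \eqref{h} and Fubini's theorem, $\int_0^\infty h_1h_2=\Gamma(r_1,r_2)$. Finally, $M_i(t)=\ind\{R_i(t)>r_i\}$, and $M_i(0)=g_i(t,R_i)\to\PP(R_i>r_i)$ as $t\to\infty$. Bounded convergence in \eqref{mart} proves \eqref{cov}.
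\end{prf}

The functions $p_1$ and $p_2$ may oscillate with unrelated periods, so the sign of $C$ is not evident. The next lemma determines it. Its proof builds on the classical fact that independent regenerative processes restart together at their common regeneration times \cite{kingman}, which we apply with a time shift.

\begin{lemma}\label{l3}
For all $u,v\ge0$, we have $0\le C(u,v)\le\min(u,v)$.
\end{lemma}
\begin{prf}
Fix $\varepsilon>0$. Run the two sensors independently, both idle at time $0$, and stop each one permanently at its own independent exponential time of rate $\varepsilon$. Let $Z_i\subset[0,\infty)$ be the set of times at which sensor $i$ is idle and not yet stopped. It is a finite union of left-closed intervals, and $\PP(t\in Z_i)=\tilde p_i(t):=e^{-\varepsilon t}p_i(t)$. For real $z$, define
\[
K(z)=\int_{\mathbb R}\tilde p_1(t)\,\tilde p_2(t+z)\,dt,\qquad H(z)=\PP\big(Z_1\cap(Z_2-z)\neq\emptyset\big).
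\]
Thus $K(z)$ is the expected length of $Z_1\cap(Z_2-z)$.

Let $\theta$ be the smallest point of this intersection, or $\infty$ if it is empty. The pair formed by the state of sensor 1 at time $t$ and the state of sensor 2 at time $t+z$, for $t\ge z^-$, is a strong Markov process. It first enters the state (idle, idle) at time $\theta$. Hence, given $\theta<\infty$, the sets
\[
Z_1'=(Z_1-\theta)\cap[0,\infty),\qquad Z_2'=(Z_2-\theta-z)\cap[0,\infty)
\]
have the same joint law as $Z_1,Z_2$. The length of $Z_1\cap(Z_2-z)$ equals that of $Z_1'\cap Z_2'$. Also, if $Z_1'$ meets $Z_2'-y$, then $Z_1$ meets $Z_2-z-y$. Therefore
\begin{equation}\label{super}
K(z)=K(0)H(z),\qquad H(z+y)\ge H(z)H(y)\qquad(y,z\in\mathbb R).
\end{equation}

Let $C_\varepsilon$ be the first integral in \eqref{C} with $\tilde p_i$ in place of $p_i$. Expanding the product and using \eqref{super},
\begin{equation}\label{low}
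C_\varepsilon(u,v)=K(0)\big[1-H(u)-H(-v)+H(u-v)\big]\ge K(0)\big(1-H(u)\big)\big(1-H(-v)\big)\ge0 .
\end{equation}

For the upper bound, \eqref{super} and $0\le H\le1$ imply that $1-H$ is subadditive. In particular, $H(u-v)-H(-v)\le1-H(-u)$. Hence, for every integer $n\ge1$,
\begin{equation}\label{up}
C_\varepsilon(u,v)\le K(0)\big[2-H(u)-H(-u)\big]=C_\varepsilon(u,u)\le n\,C_\varepsilon(u/n,u/n).
\end{equation}

It remains to remove $\varepsilon$. We have
\[
\tilde p_i(t)-\tilde p_i(t-u)=e^{-\varepsilon t}d_{i,u}(t)-(e^{\varepsilon u}-1)e^{-\varepsilon t}p_i(t-u).
\]
As $\varepsilon\to0$, the first term tends to $d_{i,u}$ in $L^2$, and the second has $L^2$ norm $O(\sqrt\varepsilon)$. So $C_\varepsilon\to C$ pointwise, and \eqref{low}--\eqref{up} give $0\le C(u,v)\le nC(u/n,u/n)$. By the Cauchy--Schwarz inequality and Lemma~\ref{l2}, the right side is at most $u+\max(k_1,k_2)u^2/n$. Letting $n\to\infty$ gives $C(u,v)\le u$. Exchanging the sensors gives $C(u,v)\le v$.
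\end{prf}

\subsection{Exact AoI of the Two-Sensor System}
Define
\[
L(z)=\int_{\mathbb R}\Gamma(w+z,w)\,dw,\qquad \chi(z)=\exp(-\lambda_2z^+-\lambda_1z^-).
\]
For $r_1,r_2\ge0$, Lemma~\ref{l3} gives $0\le\Gamma(r_1,r_2)\le\int_0^\infty\bar F_1(r_1+y)\bar F_2(r_2+y)\,dy$. Consequently,
\begin{equation}\label{Q}
0\le L(z)\le Q:=\int_0^\infty\!\!\int_0^\infty\bar F_1(w+y)\bar F_2(w+y)\,dw\,dy\le\frac1{\mu_1\mu_2}.
\end{equation}
The following constants are therefore finite. They are determined by $\lambda_1,\lambda_2$ and the service distributions, and do not depend on $\gamma$:
\begin{equation}\label{const}
\begin{gathered}
c=\Gamma(0,0),\qquad J=\E[L(Y_2-Y_1)],\qquad \alpha=\E[\chi(S_1-S_2)],\\
\beta_0=\E_0[\chi(R_1-R_2)],\qquad \beta_1=\lambda L(0)-\lambda_1\E[L(-A_1)]-\lambda_2\E[L(A_2)].
\end{gathered}
\end{equation}

\begin{thm}\label{t1}
Consider two sensors with arbitrary finite-mean service times and $0\le\gamma\le\min(\lambda_1,\lambda_2)$. Then $\gamma c<1$. With $\kappa(\gamma)=\gamma\pi_1\pi_2/(1-\gamma c)$, the stationary remaining service times satisfy
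\begin{equation}\label{joint}
\PP_\gamma(R_1>r_1,R_2>r_2)=\PP(R_1>r_1)\,\PP(R_2>r_2)+\kappa(\gamma)\,\Gamma(r_1,r_2).
\end{equation}
The AoI has tail $\PP_\gamma(\Delta>x)=\E_\gamma[\phi_\gamma(x)]$, where $(R_1,R_2)$ has the law \eqref{joint} and
\begin{equation}\label{phi}
\phi_\gamma(x)=\exp\Big(-\sum_{i=1}^2\lambda_i(x-R_i-S_i)^++\gamma\big(x-\max_iR_i-\max_iS_i\big)^+\Big).
\end{equation}
The average AoI is
\begin{equation}\label{mean}
\AD(\gamma)=\int_0^\infty G_1(x)G_2(x)\,dx+\kappa(\gamma)J+\frac{\gamma\,\alpha\,\big(\beta_0+\kappa(\gamma)\beta_1\big)}{\lambda(\lambda-\gamma)} .
\end{equation}
\end{thm}
\begin{prf}
The two busy indicators have the same covariance as the two idle indicators. So \eqref{cov} at $r_1=r_2=0$ reads $\pi_{00}-\pi_1\pi_2=\gamma\pi_{00}c$, that is, $\pi_{00}(1-\gamma c)=\pi_1\pi_2>0$. This gives $\gamma c<1$ and $\gamma\pi_{00}=\kappa(\gamma)$, and hence \eqref{joint}.

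Next, condition on the $R_i$ and $S_i$ in Lemma~\ref{l1}. The event $\min_i(W_i+S_i)>x$ says that, for each $i$, sensor $i$ has no trigger in $X_i=(R_i,x-S_i]$. Its conditional probability is
\[
\exp\big(-(\lambda_1-\gamma)|X_1|-(\lambda_2-\gamma)|X_2|-\gamma|X_1\cup X_2|\big)=\phi_\gamma(x),
\]
where $|\cdot|$ denotes length. This proves the formula for the tail.

For the average, write $\phi_\gamma=\phi_0+(\phi_\gamma-\phi_0)$. We have $\E_\gamma[\phi_0(x)]=\PP_\gamma(R_1>x-Y_1,R_2>x-Y_2)$, so \eqref{joint} gives
\begin{equation}\label{part1}
\int_0^\infty\E_\gamma[\phi_0(x)]\,dx=\int_0^\infty G_1(x)G_2(x)\,dx+\kappa(\gamma)J .
\end{equation}
Let $x_0=\max_iR_i+\max_iS_i$. The functions $\phi_\gamma$ and $\phi_0$ agree up to $x_0$, where both equal $\chi(R_1-R_2)\chi(S_1-S_2)$. Beyond $x_0$ they decay exponentially at rates $\lambda-\gamma$ and $\lambda$. Thus
\begin{equation}\label{part2}
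\int_0^\infty\E_\gamma[\phi_\gamma(x)-\phi_0(x)]\,dx=\frac{\gamma\,\alpha\,\E_\gamma[\chi(R_1-R_2)]}{\lambda(\lambda-\gamma)} .
\end{equation}

To find the last expectation, note that
\[
\chi(r_1-r_2)=\lambda\int_{\max(r_1,r_2)}^\infty\prod_{i=1}^2e^{-\lambda_i(w-r_i)}dw
=\lambda\int_{\mathbb R}\E\prod_{i=1}^2\big(\ind\{r_i>w-A_i\}-\ind\{r_i>w\}\big)\,dw .
\]
Expanding the product and applying \eqref{joint},
\[
\E_\gamma[\chi(R_1-R_2)]=\beta_0+\kappa(\gamma)\,\lambda\,\E\big[L(A_2-A_1)-L(-A_1)-L(A_2)+L(0)\big].
\]
By memorylessness, $\lambda\E[L(A_2-A_1)]=\lambda_1\E[L(A_2)]+\lambda_2\E[L(-A_1)]$. Hence $\E_\gamma[\chi(R_1-R_2)]=\beta_0+\kappa(\gamma)\beta_1$. Adding \eqref{part1} and \eqref{part2} proves \eqref{mean}.
\end{prf}

Whenever the average AoI is finite, it is thus a rational function of $\gamma$ of degree at most two. For exponential service, all its coefficients are elementary.

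\begin{corollary}\label{c1}
Let $S_1,S_2$ be exponential. Put $\mu=\mu_1+\mu_2$, $a_1=\lambda_1+\mu_2$, $a_2=\lambda_2+\mu_1$, $\rho_i=1-\pi_i$, and
\[
\alpha=\frac{\mu_1\mu_2(\lambda+\mu)}{\mu a_1a_2},\qquad
\tau=\frac{\lambda_1\lambda_2\alpha}{\mu}\Big(\frac2{\mu(\lambda+\mu)}+\frac{\lambda+\mu}{\lambda a_1a_2}\Big),\qquad
\delta=\frac{\gamma\pi_1\pi_2}{\lambda+\mu-\gamma}.
\]
Then
\begin{align}
\AD(0)&=\frac1\mu+\frac\alpha\lambda+\rho_1\rho_2\tau+\sum_{i=1}^2\Big[\frac{\mu_i}{\mu a_i}+\rho_i\lambda_i\Big(\frac{\mu_i}{\mu^2a_i}+\frac{\alpha}{\mu(\lambda+\mu)}+\frac{\alpha}{\lambda a_{3-i}}\Big)\Big],\label{exp0}\\
\AD(\gamma)&=\AD(0)+\delta\tau+\frac{\gamma\alpha}{\lambda(\lambda-\gamma)}\Big[\pi_1\pi_2\Big(1+\frac{\lambda_1}{a_2}+\frac{\lambda_2}{a_1}\Big)+\rho_1\rho_2\alpha+\frac\delta\mu\Big(\frac{\lambda_1\mu_2}{a_1}+\frac{\lambda_2\mu_1}{a_2}\Big)\Big].\label{expg}
\end{align}
\end{corollary}
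\begin{prf}
Here $R_i+Y_i$ consists of exponential phases with rates $\mu_i,\lambda_i,\mu_i$, the third being present with probability $\rho_i$. Run the two full three-phase sequences independently. Let $\tau_{jk}$ be the expected time during which the first is in phase $j$ and the second is in phase $k$. Equating the expected numbers of entries and exits gives
\[
\tau_{11}=\frac1\mu,\quad \tau_{21}=\frac{\mu_1}{\mu a_1},\quad \tau_{31}=\frac{\lambda_1\tau_{21}}{\mu},\quad
\tau_{22}=\frac{\mu_2\tau_{21}+\mu_1\tau_{12}}{\lambda}=\frac\alpha\lambda,\quad
\tau_{32}=\frac{\mu_2\tau_{31}+\lambda_1\tau_{22}}{a_2}.
\]
The values $\tau_{12},\tau_{13},\tau_{23}$ follow by symmetry, and $\tau_{33}=(\lambda_2\tau_{32}+\lambda_1\tau_{23})/\mu=\tau$. Summing the $\tau_{jk}$, with a factor $\rho_1$ if $j=3$ and a factor $\rho_2$ if $k=3$, gives \eqref{exp0}.

Next, $p_i(t)=\pi_i+\rho_ie^{-(\lambda_i+\mu_i)t}$, so \eqref{h} with $r_i=0$ gives $h_i(t)=e^{-(\lambda_i+\mu_i)t}$. Hence $c=1/(\lambda+\mu)$ and $\kappa(\gamma)c=\delta$. By memorylessness, $\Gamma(r_1,r_2)=ce^{-\mu_1r_1-\mu_2r_2}$ for $r_1,r_2\ge0$. Therefore
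\[
J=c\,\tau_{33},\qquad L(z)=\frac c\mu e^{-\mu_1z^+-\mu_2z^-},\qquad \beta_1=\frac c\mu\Big(\frac{\lambda_1\mu_2}{a_1}+\frac{\lambda_2\mu_1}{a_2}\Big).
\]
Finally, $\E[\chi(S_1)]=\mu_1/a_2$ and $\E[\chi(-S_2)]=\mu_2/a_1$. Conditioning on which of $S_1,S_2$ is larger gives the stated $\alpha$. Conditioning on which sensors are busy gives $\beta_0=\pi_1\pi_2(1+\lambda_1/a_2+\lambda_2/a_1)+\rho_1\rho_2\alpha$. Substitution in \eqref{mean} gives \eqref{expg}.
\end{prf}

Equation \eqref{exp0} is the average AoI of the system in \cite[Theorem~1]{yang}, in closed form for all four rates.

\subsection{The Effect of Shared Triggers}
Increasing $\gamma$ changes neither the sampling rate nor the channel load of either sensor. The next theorem describes what it does to the AoI.

\begin{thm}\label{t2}
Consider two sensors with fixed $\lambda_1,\lambda_2$ and arbitrary fixed finite-mean service distributions. For every $x$, the probability $\PP_\gamma(\Delta>x)$ is nondecreasing in $\gamma$. If $\AD(0)<\infty$, then $\AD(\gamma)$ is strictly increasing and
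\begin{equation}\label{sandwich}
1\le\frac{\AD(\gamma)}{\AD(0)}\le\frac{\lambda_1+\lambda_2}{\lambda_1+\lambda_2-\gamma}\le2 .
\end{equation}
For each admissible $(\lambda_1,\lambda_2,\gamma)$, the infimum of the ratio over service distributions is $1$ and its supremum is $\lambda/(\lambda-\gamma)$.
\end{thm}
\begin{prf}
Let $\gamma<\gamma'$. Since $\kappa$ is increasing and $\Gamma\ge0$, equation \eqref{joint} and limits from the left give
\[
\PP_\gamma(R_1\ge\ell_1,R_2\ge\ell_2)\le\PP_{\gamma'}(R_1\ge\ell_1,R_2\ge\ell_2)\qquad\text{for all }\ell_1,\ell_2 .
\]
Generate the triggers after time $0$ with shared rate $\gamma$. Let $\ell_i$ be the last trigger of sensor $i$ in $(0,x-S_i]$, or $0$ if there is none. Then sensor $i$ has no trigger in $(R_i,x-S_i]$ exactly when $R_i\ge\ell_i$. Averaging over $(\ell_1,\ell_2)$, which is independent of $(R_1,R_2)$, gives the first inequality in
\[
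\E_\gamma[\phi_\gamma(x)]\le\E_{\gamma'}[\phi_\gamma(x)]\le\E_{\gamma'}[\phi_{\gamma'}(x)].
\]
The second follows from \eqref{phi} and is strict for all large $x$. This proves both monotonicity claims.

For the upper bound, \eqref{marg} and \eqref{Q} give
\[
\lambda_1\pi_1Q\le\int_0^\infty\PP(R_1>y)\bar F_2(y)\,dy=\E[\min(R_1,S_2)],
\]
and likewise $\lambda_2\pi_2Q\le\E[\min(S_1,R_2)]$. We also have the pointwise inequality
\[
\min(R_1,S_2)+\min(S_1,R_2)+\min(A_1,A_2)\le\min_i(R_i+S_i+A_i).
\]
Taking $\E_0$ yields $(\lambda_1\pi_1+\lambda_2\pi_2)Q\le\AD(0)-1/\lambda$. Since $\pi_{00}\le\min(\pi_1,\pi_2)$ and $J\le Q$,
\[
\kappa(\gamma)J=\gamma\pi_{00}J\le\frac\gamma\lambda\Big(\AD(0)-\frac1\lambda\Big)\le\frac\gamma{\lambda-\gamma}\Big(\AD(0)-\frac1\lambda\Big).
\]
As $\chi\le1$, the term \eqref{part2} is at most $\gamma/(\lambda(\lambda-\gamma))$. Adding the two bounds gives $\AD(\gamma)-\AD(0)\le\gamma\AD(0)/(\lambda-\gamma)$. With $\gamma\le\lambda/2$, this proves \eqref{sandwich}.

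For sharpness, take exponential service. By Lemma~\ref{l1}, $\AD(\gamma)\ge1/(\lambda-\gamma)$ and $\AD(0)\le1/\lambda+2/\mu_1+2/\mu_2$. So the ratio tends to $\lambda/(\lambda-\gamma)$ as $\mu_1,\mu_2\to\infty$. If instead $\mu_1,\mu_2\to0$, then $\AD(0)\ge1/\mu\to\infty$, $\tau=\tau_{33}\le1/\mu$ and $\delta\to0$, while \eqref{part2} stays bounded. So the ratio tends to $1$.
\end{prf}

\subsection{Average AoI of the $N$-Sensor System}
We now allow any $N$. For $B\subseteq I$, put $\mu(B)=\sum_{i\in B}\mu_i$ and $\Lambda(B)=\sum_{T\cap B\ne\emptyset}\nu_T$. Part (a) below combines Theorem~\ref{t1} with the product argument of \cite{bhati}. Part (b) uses an absorbing Markov chain, a device also used for AoI in \cite{akar}.

\begin{thm}\label{t3}
(a) Suppose that $I$ is partitioned into singletons and pairs, and that every $T$ with $\nu_T>0$ lies within one block. For arbitrary finite-mean service times, $\PP(\Delta>x)$ is the product of $G_i(x)$ over the singletons and of the tails in Theorem~\ref{t1} over the pairs. The average AoI is the integral of this product over $x\ge0$.

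(b) Suppose that service is exponential and the rates $\nu_T$ are arbitrary. Then
\begin{equation}\label{Nmean}
\AD=\sum_{O\subseteq B\subseteq I}(-1)^{|B\setminus O|}\,m_B\,V(O,\emptyset).
\end{equation}
Here $m_\emptyset=1$, and the remaining quantities follow from the acyclic recursions
\begin{align}
m_B&=\frac{\sum_{T\cap B\neq\emptyset}\nu_T\,m_{B\setminus T}}{\mu(B)+\Lambda(B)},\label{mB}\\
V(O,D)&=\frac{1+\sum_{i\in O}\mu_iV(O\setminus\{i\},D)+\sum_{T\cap E\ne\emptyset}\nu_TV(O,D\cup(T\cap E))}{\mu(O\cup D)+\Lambda(E)},\label{V}
\end{align}
where $B\ne\emptyset$, the sets $O,D\subseteq I$ are disjoint, and $E=I\setminus(O\cup D)$.
\end{thm}
\begin{prf}
In (a), the blocks are independent and $\Delta$ is the minimum of their ages.

In (b), let $m_B$ be the probability that all sensors in $B$ are busy. This event is left at mean rate $\mu(B)m_B$. It is entered at mean rate $\sum_{T\cap B\ne\emptyset}\nu_T(m_{B\setminus T}-m_B)$. Equating the two gives \eqref{mB}. By inclusion--exclusion, the busy set equals $O$ with probability $\sum_{B\supseteq O}(-1)^{|B\setminus O|}m_B$.

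After time $0$, let $O$ and $D$ be the sets of sensors serving updates generated before and after time $0$, respectively. Let $V(O,D)$ be the expected time until the first delivery of an update of the second kind. Conditioning on the next transition gives \eqref{V}. The recursion is acyclic because each step decreases $2|O|+|E|$. Lemma~\ref{l1} now gives \eqref{Nmean}.
\end{prf}

We say that $S_i$ has \emph{decreasing failure rate} (DFR) if $\bar F_i>0$ and $\bar F_i(y+r)/\bar F_i(y)$ is nondecreasing in $y\ge0$ for each $r\ge0$. Exponential laws and their mixtures are examples. Under this assumption the state of a sensor is monotone in its past triggers, and a comparison in the spirit of \cite{xu,lixu} works for every $N$.

\begin{thm}\label{t4}
Let all service times be DFR with finite means. Suppose that two families of trigger rates $\nu,\nu'$ satisfy
\begin{equation}\label{conc}
\sum_{T\supseteq B}\nu_T\le\sum_{T\supseteq B}\nu_T'\qquad\text{and}\qquad\Lambda(B)\ge\Lambda'(B)\qquad\text{for all nonempty }B\subseteq I .
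\end{equation}
Then $\PP_\nu(\Delta>x)\le\PP_{\nu'}(\Delta>x)$ for all $x$. In particular, among all families with given sampling rates $\lambda_1\ge\dots\ge\lambda_N$, the AoI is stochastically smallest for independent triggers. It is largest for the nested triggers $\nu_{\{1,\dots,k\}}=\lambda_k-\lambda_{k+1}$, where $\lambda_{N+1}=0$ and all other rates vanish.
\end{thm}
\begin{prf}
Start all sensors idle at time $-t$. Let $\xi_i$ be the set of triggers of sensor $i$ in $(-t,x]$, and put $q_i(\xi_i)=\PP(W_i+S_i>x\mid\xi_i)$. The sensors are independent given the triggers. By Lemma~\ref{l1} and the convergence in Section II, $\E\prod_iq_i(\xi_i)\to\PP(\Delta>x)$ as $t\to\infty$.

Adding a trigger after time $0$ leaves $R_i(0)$ unchanged and cannot increase $W_i$. So it cannot increase $q_i$.

We claim that adding a trigger before time $0$ cannot decrease $q_i$. Describe the sensor by its elapsed service time $y\ge0$, with $y=-1$ when it is idle. Over a trigger-free interval of length $r$, the state $-1$ is unchanged. A state $y\ge0$ moves to $y+r$ with probability $\bar F_i(y+r)/\bar F_i(y)$, and to $-1$ otherwise. By the DFR property, this transition is stochastically monotone. A trigger applies the map $y\mapsto\max(y,0)$, which is nondecreasing and never lowers $y$. An additional trigger therefore increases the state at time $0$ stochastically. By the DFR property again, it increases $R_i(0)$ stochastically. Since $W_i$ is nondecreasing in $R_i(0)$, the claim follows.

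Now add empty triggers, at rates $\nu_\emptyset$ and $\nu'_\emptyset$, so that both systems have the same total rate. They can then share the trigger times, with independent marks $T$ drawn proportionally to $\nu$ or to $\nu'$. Condition on the finitely many times in $(-t,x]$, and change the laws of the marks from $\nu$ to $\nu'$ one at a time.

Given all other marks, $\prod_iq_i$ has the form $\prod_if_i(\ind\{i\in T\})$ with $f_i\ge0$. For a trigger before time $0$, all $f_i$ are nondecreasing, so the product is a nonnegative combination of indicators $\ind\{T\supseteq B\}$. For a trigger after time $0$, all $f_i$ are nonincreasing, so it is a nonnegative combination of indicators $\ind\{T\cap B=\emptyset\}$. In both cases, \eqref{conc} shows that the change does not decrease the expectation. Letting $t\to\infty$ proves the comparison.

Finally, for $|B|\ge2$, every family with the given sampling rates satisfies
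\[
0\le\sum_{T\supseteq B}\nu_T\le\min_{i\in B}\lambda_i,\qquad \sum_{i\in B}\lambda_i\ge\Lambda(B)\ge\max_{i\in B}\lambda_i .
\]
Independent triggers attain both left-hand bounds, and nested triggers attain both right-hand bounds. For $B=\{i\}$, both quantities equal $\lambda_i$.
\end{prf}

\section{Numerical Results}
Table~\ref{tab} evaluates the two-sensor formulas for unit mean service times. The first two rows follow from Corollary~\ref{c1}. Their exact values at $\gamma=0$ are $103/64$ and $241/162$, in agreement with Corollaries 2 and 1 of \cite{yang}. Their exact values at $\gamma=1$ are $43/24$ and $3535/2304$, in agreement with the recursion in Theorem~\ref{t3}(b).

For the third row, let $S_1=S_2=1$ and $\lambda_1=\lambda_2=1$. At $\gamma=1$ the sensors move together, so $R_1=R_2$ and $\pi_{00}=1/2$. This forces $c=1/2$. By \eqref{joint}, the law of $(R_1,R_2)$ for general $\gamma$ is a mixture of the synchronized and the independent law, with weight $w=\kappa(\gamma)/\kappa(1)=\gamma/(2-\gamma)$ on the former. Direct integration gives $\AD(0)=41/24$, $\kappa(1)J=1/24$, $\alpha=1$, $\beta_0=3/4$ and $\kappa(1)\beta_1=1/4$. Hence
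\[
\AD(\gamma)=\frac{41+10w+3w^2}{24}.
\]

\begin{table}[htbp]
\centering
\caption{Average AoI of two sensors with unit mean service times}\label{tab}
\begin{tabular}{lcccc}
\toprule
Service & $(\lambda_1,\lambda_2)$ & $\gamma=0$ & $\gamma=1/2$ & $\gamma=1$\\
\midrule
Exponential & $(1,1)$ & 1.609 & 1.670 & 1.792\\
Exponential & $(1,2)$ & 1.488 & 1.506 & 1.534\\
Deterministic & $(1,1)$ & 1.708 & 1.861 & 2.250\\
\bottomrule
\end{tabular}
\end{table}

With $\lambda_1=\lambda_2=1$, fully shared triggers raise the average AoI by about $11\%$ for exponential service and by about $32\%$ for deterministic service. In the deterministic case they remove the whole benefit of the second sensor.

\section{Conclusion}
We found the exact distribution and average of the AoI for two parallel blocking sensors with correlated Poisson sampling and independent finite-mean service times. At fixed sampling rates, shared triggers increase the AoI stochastically and at most double its average. For more sensors, we obtained exact averages under exponential service or sharing within disjoint pairs, and a stochastic comparison under DFR service. Whether independent sampling remains best for three or more sensors with arbitrary service distributions is left open.

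\end{document}
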